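# Many Tokens Carry One Matrix: Linear Embedding Size for Bilevel Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

He et al. (2024) showed that a logarithmic-depth Transformer with Bilevel Positional Encoding (BiPE) represents any bilevel automaton (Bi-NFA) with state sets $Q_1,\dots,Q_k$ using embedding size $O(S)$, where $S=k^2+\sum_i|Q_i|^2$. For an automaton with $T$ states, $S$ lies between $T^{4/3}$ and $2T^2$. We reduce the embedding size to $O(T)$, still at logarithmic depth, for every alphabet of polynomial size. This is optimal in the worst case if the active states must be linearly decodable. For arbitrary alphabets we obtain $O(T+S^{0.543}\log^{0.457}|\Sigma|)$, so the earlier bound is nearly tight only when a single letter already needs nearly $S$ bits. Over polynomial alphabets, our method also lowers the known embedding size from $O(T^2)$ to $O(T)$ for general nondeterministic automata, and from $O(T)$ to $O(\sqrt T)$ for deterministic ones. The cost is a larger MLP, which is either exponentially wide with two layers or, in the nondeterministic case, of polynomial size and logarithmic depth.

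## 1 Introduction

Sentences, lines of code and steps of a proof each have an internal structure and pass limited information to what follows. He et al. (2024) model such text by a Bi-NFA, an automaton that can leave its current set of states only at a segment separator. Their Transformer stores transition matrices in the embedding of each token and multiplies them by divide and conquer. The embedding size is therefore the number of matrix entries. They also exhibit a $T$-state NFA that needs embedding size of order $T^2$.

That NFA has $2^{T^2}$ letters, so one token already carries a whole matrix. With an ordinary vocabulary, a block of $T$ letters is described by $O(T\log T)$ bits, while its $T$ embeddings together have room for a $T\times T$ matrix at linear embedding size. A short block can thus be represented by its letters, and a long block by a matrix spread over many tokens. No token ever has to hold a whole matrix.

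In this paper, we turn this observation into a construction for causal Transformers. The table lists the resulting embedding sizes. Every entry uses $O(\log N)$ layers on inputs of length at most $N$, with a constant that does not depend on the automaton.

| Automaton with $T$ states | Alphabet | Earlier bound | This paper |
|---|---|---|---|
| Bi-NFA | polynomial | $O(S)$ (He et al., 2024) | $O(T)$ |
| Bi-NFA | arbitrary | $O(S)$ (He et al., 2024) | $O(T+S^{0.543}\log^{0.457}\lvert\Sigma\rvert)$ |
| NFA | polynomial | $O(T^2)$ (He et al., 2024; Merrill & Sabharwal, 2025) | $O(T)$ |
| DFA | polynomial | $O(T)$ (Liu et al., 2023) | $O(\sqrt T)$ |

These bounds concern the embedding size, and hence the size of the key–value cache. They do not reduce the number of parameters. Theorem 3.2 states the trade-off with the MLP width.

## 2 Related Work

### 2.1 Transformers for Finite Automata

Liu et al. (2023) simulate deterministic automata at logarithmic depth with embedding size $O(T)$. Rizvi et al. (2024) treat weighted automata with embedding size $O(T^2)$. These constructions, like that of He et al. (2024), have MLPs of polynomial width.

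Merrill & Sabharwal (2025) give looped Transformers whose weights, unlike ours, do not depend on $N$. They use embedding size $O(T^2)$ and MLP width $O(2^{T^4})$ for NFAs, and embedding size $O(T\log T)$ for DFAs. Brösamle & Eckstein (2026) adapt the logarithmic-depth construction to low precision. Each of these constructions keeps the full transition of an interval in one token.

The unconditional lower bounds of Chen et al. (2024) apply at depths far below logarithmic.

### 2.2 Attention as Parallel Computation

Sanford et al. (2024) simulate massively parallel computation with attention and arbitrary MLPs. Yehudai et al. (2025) compute powers of an adjacency matrix at linear width when the input supplies one row per token. Lemma A.3(a) is a causal version of their multiplication step.

We also use block tabulation (Arlazarov et al., 1970), the doubling scan (Hillis & Steele, 1986), distributed fast matrix multiplication (Censor-Hillel et al., 2015) and distributed sorting (Lenzen, 2013). Our contribution is to combine these tools for automata. Here the matrices are not given in the input, the mask is causal, and there are no padding tokens.

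## 3 Method

Section 3.1 fixes the model, Section 3.2 describes the construction, and Section 3.3 states the theorems.

### 3.1 Automata and Transformers

**Bi-NFA.** A Bi-NFA is an NFA whose state set $Q$ is partitioned into components $Q_1,\dots,Q_k$ with start states $q_i^*\in Q_i$. Its alphabet $\Sigma$ consists of a separator $\#$ and at least one ordinary letter. For $x\in Q_i$, we have $\delta(x,a)\subseteq Q_i$ when $a$ is ordinary, and $\delta(x,\#)\subseteq\{q_1^*,\dots,q_k^*\}$. The initial state $q_0$ is a start state. A general NFA is the case $k=1$ with an unused separator.

We assume $T\ge2$ and write
$$T=\sum_i|Q_i|,\qquad S=k^2+\sum_i|Q_i|^2,$$
$$r=\max\{k,|Q_1|,\dots,|Q_k|\},\qquad s=\lceil\log_T(|\Sigma|+1)\rceil .$$
Thus $s=O(1)$ for polynomial alphabets. We merge ordinary letters with identical transitions, which ensures $s\le S$. By Cauchy–Schwarz, $T\le\sqrt{kS}\le S^{3/4}$.

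**Transformer.** We use causal softmax attention, residual connections and two-layer MLPs with ReLU or GeLU activation. The token `<SOS>` occupies position $0$ and is followed by at most $N$ letters, where $N\ge2$. The *embedding size* $d$ bounds the residual dimension. It also bounds the total query dimension and the total value dimension over all heads of a layer.

The precision is $p=C\log_2(NT)$, rounded up, for a large absolute constant $C$. Token embeddings, head outputs and residual coordinates have magnitude at most $2^p$ and are rounded to the nearest multiple of $2^{-p}$. Parameters have $O(p)$ bits.

As in the proof of He et al. (2024), BiPE consists of a learned intra-segment table and learned inter-segment attention biases.

**Representing and tracking.** Let $R_t$ be the set of states reachable after $t$ letters. A Transformer *represents* the automaton if some affine function of the last token's final embedding is positive exactly on accepted inputs. It *tracks* the automaton if, for each state $x$, there is an affine function whose value on the final embedding at any position $t$ is positive exactly when $x\in R_t$.

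### 3.2 Block-Distributed Representation

We cut the positions into blocks of a fixed length $b$, regardless of where the segments end.

**Within a block.** Each token collects the last $b$ letters. Every token of the next block can then copy the whole word of the block and look up its own share of that word's transition matrix.

**Between blocks.** The tokens of a block multiply matrices jointly. Under the causal mask they cannot all read one another, so each round of communication moves the computation one block to the right.

**Catching up.** After $O(\log N)$ rounds, each token obtains the state at a point $O(\log N)$ blocks behind it. A state is only a vector, so the token can finish on its own, reading one block in $O(1)$ layers.

### 3.3 Theoretical Analysis

We first record two elementary obstructions. The second is the counting argument of He et al. (2024). Two letters are *distinguishable* if replacing one by the other at a single position changes the acceptance of some input of length at most $N$. Indistinguishable ordinary letters can be merged without changing which of these inputs are accepted.

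**Theorem 3.1 (Lower bounds at any depth).**

(a) For all $1\le k\le\ell$, there is a four-letter Bi-NFA with $k$ components of size $k+\ell$ such that tracking it for $N\ge3T$ requires $d\ge T/2$.

(b) If the ordinary letters of a Bi-NFA are pairwise distinguishable, representing it requires $d\ge\log_2(|\Sigma|-1)/(2p+2)$.

The next theorem is our main result.

**Theorem 3.2 (Upper bound for Bi-NFA).** For every Bi-NFA, every $N$ and every integer $1\le b\le S$, there is a Transformer with $O(\log N)$ layers that represents and tracks it, with embedding size
$$O\big(T+bs+S/b^{0.843}\big).$$
The last term can be omitted when $b>r$. The MLP width is $(|\Sigma|+1)^b\,\mathrm{poly}(T)$, apart from one MLP of width $O(N)$. In particular, embedding size
$$O\big(T+\min\{rs,\ S^{0.543}s^{0.457}\}\big)$$
suffices, which is $O(T)$ for polynomial alphabets.

**Theorem 3.3 (Upper bound for deterministic automata).** Every deterministic automaton with $T$ states is represented by a Transformer with $O(\log N)$ layers, embedding size $O(\sqrt{Ts})$ and MLP width $T^{O(\sqrt{Ts})}+O(N)$. One coordinate at each position holds the index of the current state.

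Both upper bounds hold with BiPE, with learned absolute positional encoding (APE), and with no positional encoding. Theorems 3.1 and 3.2 determine when the bound $O(S)$ has the right exponent.

**Corollary 3.4.** Consider Bi-NFAs with $T\to\infty$, $N=T^{O(1)}$ and pairwise distinguishable ordinary letters. Allow depth $C'\log N$ for a large constant $C'$. The least embedding size needed to represent them is $S^{1-o(1)}$ if and only if $\log|\Sigma|=S^{1-o(1)}$.

The proofs are in Appendix A.

**Discussion.** Take the balanced case of He et al. (2024), where $k$ and all $|Q_i|$ are $\Theta(\sqrt T)$. Their bound is $O(T^{3/2})$, and ours is $O(T)$ for alphabets of size up to $T^{\sqrt T}$. They contrast their bound with a quadratic lower bound for APE. That lower bound concerns a different automaton, and Theorem 3.2 shows that it does not hold for balanced Bi-NFAs.

Over a fixed alphabet, our linear bound uses MLP width $2^{O(r)}$, which is $2^{O(\sqrt T)}$ in the balanced case. Taking $b=\lceil T^\varepsilon\rceil$ gives a polynomial saving with width $2^{O(T^\varepsilon)}$. In Theorem 3.2, the exponential width serves only to tabulate products of $b$ letter matrices. An MLP with $O(\log 2b)$ hidden layers can instead multiply them in a balanced tree. This gives the same embedding size and the same number of attention layers, with $\mathrm{poly}(T,|\Sigma|,N)$ parameters.

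## 4 Conclusion and Future Directions

Spreading each transition over a block of tokens reduces the embedding size of logarithmic-depth Transformers. Over polynomial alphabets, it becomes linear in the number of states for Bi-NFAs and NFAs, and of order $\sqrt T$ for DFAs.

Two questions remain open. First, our linear lower bound is for tracking. We do not know whether deciding acceptance alone requires nearly linear size over a fixed alphabet, or whether $\sqrt T$ is nearly optimal for DFAs. Second, we do not know whether a polynomial saving is possible at logarithmic depth with two-layer MLPs of polynomial width.

## A Proofs

### A.1 Technical Lemmas

A *register* is a group of coordinates holding integers of magnitude $\mathrm{poly}(NT)$. One coordinate always holds $1$. Write $x_+=\max(x,0)$. An MLP erases a coordinate $x$ by adding $(-x)_+-x_+$, so scratch space can be reused. Zero weights switch off a sublayer. Unless stated otherwise, MLPs have width $\mathrm{poly}(T)$.

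**Lemma A.1 (MLP operations).**

(a) *Lookup.* Let $x$ be an integer-coefficient affine function of the coordinates that takes at most $K$ values. Any register-valued function of $x$ can be computed with $O(K)$ hidden units.

(b) *Switch.* Let $\kappa$ be a register with entries of magnitude $\mathrm{poly}(T)$ that takes at most $K$ values. For each value and each output coordinate, prescribe either an OR of stored bits or an affine function with integer coefficients of magnitude $\mathrm{poly}(NT)$. Two MLPs of width $O(Kd)+\mathrm{poly}(T)$ compute the outputs prescribed for the actual value of $\kappa$.

*Proof.* (a) For multiples $x,\theta$ of $2^{-p}$,
$$\mathbb 1[x\ge\theta]=(2^p(x-\theta)+1)_+-(2^p(x-\theta))_+ .$$
A function on $K$ points is a constant plus a linear combination of $K-1$ such steps.

(b) The first MLP computes $\|\kappa\|^2$ using (a). For each possible value $u$, the quantity $E_u=\|\kappa-u\|^2$ is now affine in the coordinates. It is $0$ if $\kappa=u$ and at least $1$ otherwise.

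Let $M=\mathrm{poly}(NT)$ be an integer bounding the absolute values of all prescribed affine functions and all sums of stored bits. For an affine function $\phi$ prescribed at $u$, use
$$(\phi-ME_u)_+-(-\phi-ME_u)_+.$$
For an OR of bits with sum $\phi$, use
$$(\phi-ME_u)_+-(\phi-1-ME_u)_+.$$
Each expression has the prescribed value when $\kappa=u$ and vanishes otherwise. Sum over $u$. ∎

All our MLPs also work with GeLU. Their pre-activations are multiples of $2^{-p}$. For such $x$ and $\Lambda=2^{2p}$, the Gaussian tail bound gives
$$|\mathrm{GeLU}(\Lambda x)/\Lambda-x_+|=|x|\,\Phi(-\Lambda|x|)\le\exp(-2^{2p-1}).$$
There are at most $N2^{\mathrm{poly}(T)}$ hidden units, with output weights of magnitude $\mathrm{poly}(NT)$. The total error is therefore below $2^{-p-1}$, and rounding removes it.

Position $t=(\beta-1)b+j$, with $1\le j\le b$, has *block* $\beta$ and *offset* $j$. We give `<SOS>` block $0$ and offset $1$. The last block may be incomplete, but all blocks $1\le\beta'<\beta$ are complete and visible from block $\beta$.

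**Lemma A.2 (Attention operations).** Each of the following takes $O(1)$ layers and uses no positional encoding.

(a) *Positions.* Every token obtains $t,t^2,\beta,\beta^2,j$ and the one-hot vector of $j$, using MLP width $O(N)$.

(b) *Copy.* A token at position $t$ holding an integer $t^*\in[0,t]$ obtains a given register of position $t^*$, using one head of query dimension $2$.

(c) *Union.* A token in block $\beta\ge2$ holding $z\in\{0,1\}^n$, with $n\le b$, obtains the OR of a given bit register over the offsets $l\le n$ of block $\beta-1$ with $z_l=1$. This uses one head of query dimension $n+2$.

(d) *Routing.* Fix a list of transfers, each from a coordinate at some offset to a coordinate at some offset. Suppose each offset sends at most $m$ integers and receives at most $m$. All transfers from block $\beta-1$ to block $\beta$ can be made, simultaneously for all $\beta\ge2$, with $O(m)$ additional dimensions.

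*Proof.* (a) As in Kazemnejad et al. (2023), uniform attention to the indicator of `<SOS>` returns $1/(t+1)$. These values remain distinct after rounding. Apply a lookup.

For (b) and (c), suppose the maximal scores exceed all others by at least $\lambda$. The head output is then within $2^{p+1}Ne^{-\lambda}$ of the average value over the maximizers. Choose $\lambda=O(p)$ so that this error is below $2^{-p-1}$.

(b) Give position $t'$ the score $\lambda(2t^*t'-t'^2)$. The unique maximizer is $t^*$, and rounding makes the copy exact.

(c) Give a token with block $\beta'$ and offset $l$ the score
$$\lambda\big(z_l-2(\beta'-\beta+1)^2\big),$$
where $z_l=0$ for $l>n$. Up to a term depending only on the query, this is an inner product of dimension $n+2$. If $z\ne0$, the maximizers are exactly the required tokens. A rounded output coordinate is $0$ if their bits all vanish, and is at least $1/b-2^{-p}\ge2^{-p}$ otherwise. A step function recovers the OR. A switch on $\mathbb 1[\sum_l z_l\ge1]$ sets the result to zero when $z=0$.

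(d) The transfers form a bipartite multigraph on the offsets with maximum degree at most $m$. By König's edge-colouring theorem, its edges split into $m$ matchings. Using a switch on its offset, each token places the integer it sends in matching $h$ into scratch coordinate $h$. It also computes the position of its sender in that matching. Head $h$ copies coordinate $h$ from this position by (b). A second switch puts the received integers in place and discards those from matchings in which the token has no sender. ∎

We next define how a block multiplies. A *layout* assigns each entry of an object to a coordinate at some offset. A *round* is a computation of $O(1)$ layers after which the working registers of each block $\beta\ge2$ hold a fixed function of the previous working registers of block $\beta-1$. An incomplete block holds the part belonging to its offsets.

A *product protocol of size $m$* consists of a layout and $O(1)$ rounds, using $O(m)$ dimensions, that turn the layouts of $X$ and $Y$ into the layout of $XY$. Tuples of Boolean matrices are multiplied componentwise over the Boolean semiring. For maps, $XY$ means first $X$ and then $Y$.

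We use two published results.

* **Fast multiplication** (Vassilevska Williams et al., 2024). The matrix multiplication exponent over $\mathbb Q$ is below $2.372$. Hence, for some $g_0\ge2$, a bilinear algorithm over $\mathbb Q$ multiplies $g_0\times g_0$ matrices with at most $g_0^{2.372}$ products.
* **Sorting** (Lenzen, 2013). Suppose $v$ nodes each hold $v$ keys of $O(\log v)$ bits, all distinct, and every pair of nodes can exchange $O(\log v)$ bits per step. A deterministic algorithm with $O(1)$ steps gives node $i$ the keys of ranks $(i-1)v+1,\dots,iv$.

**Lemma A.3 (Product protocols).** Consider tuples of Boolean matrices of orders $n_1,\dots,n_h$, with $\sum_i n_i=O(T)$.

(a) If $b\ge\max_i n_i$, they have a product protocol of size $\sum_i n_i$.

(b) For every $b\le S$, they have a product protocol of size $b+h+b^{-0.843}\sum_i n_i^2$.

(c) Maps from a set of $n=O(T)$ elements to itself have a product protocol of size $n/b+\sqrt n$, with MLP width $T^{O(\sqrt n)}$.

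*Proof.* (a) Offset $j$ holds column $j$ of every matrix that has such a column. Column $j$ of $X_iY_i$ is the OR of the columns $l$ of $X_i$ for which $(Y_i)_{lj}=1$.

The token at offset $j$ first copies the columns of $Y$ at offset $j$ of the preceding block into scratch space. For each $i$, it then takes a union with column $j$ of $Y_i$ as selector and the columns of $X_i$ as values. The total query dimension is $\sum_i(n_i+2)$, and the total value dimension is $\sum_i n_i$.

(b) We follow the scheme of Censor-Hillel et al. (2015). Let $g\ge1$ be the largest power of $g_0$ with $g^{2.372}\le b$. Then $g^2\le b$ and $g^2=\Omega(b^{0.843})$. Taking a tensor power of the bilinear algorithm and clearing denominators gives, for $g\times g$ matrices over the integers,
$$\Gamma\,(XY)_{xy}=\sum_{e=1}^b\gamma^e_{xy}\,\phi_e(X)\,\psi_e(Y).\tag{1}$$
Here $\Gamma>0$, the $\phi_e$ and $\psi_e$ are linear forms, and all coefficients are integers of magnitude $\mathrm{poly}(b)$. As a bilinear identity, (1) remains valid when the entries are square matrices.

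Let $\nu_i=\lceil n_i/g\rceil$. Pad the $i$-th matrix with zeros and cut it into $g^2$ tiles of order $\nu_i$. A *fibre* consists of the $g^2$ entries of one matrix that occupy the same place in their tiles. The number of fibres is
$$F=\sum_i\nu_i^2\le2h+2g^{-2}\sum_i n_i^2 .$$
The layout gives each offset at most $\lceil F/b\rceil$ fibres, and hence at most $F+b$ entries.

In the first round, each token evaluates every $\phi_e$ on its fibres of $X$ and every $\psi_e$ on its fibres of $Y$. It routes the results with index $e$ to offset $e$. Each offset sends at most $2(F+b)$ integers and receives $2F$.

Offset $e$ now holds the matrices $\phi_e(X_i)$ and $\psi_e(Y_i)$ for all $i$. It multiplies them using lookups and the identity $2xy=(x+y)^2-x^2-y^2$. The output weights of the MLP add the scalar products, so only the $F$ resulting entries are stored.

In the second round, each resulting entry is routed to the owner of its fibre. Each offset sends $F$ integers and receives at most $F+b$. The owner evaluates the right side of (1) and tests whether it is positive. This gives its entries of the Boolean product.

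(c) Let $v\ge4$ be the least power of $4$ with $v^2\ge2n$. Extend the maps by fixed points to $v^2/2$ arguments. Each of $v$ nodes holds the values at $v/2$ consecutive arguments.

For each of its arguments $a$, a node creates a table record $(a,0,Y(a))$ and a request $(X(a),1,a)$. Sort all records lexicographically. The nearest table record preceding the request $(X(a),1,a)$ contains $Y(X(a))$. Each node broadcasts its last table record, if it has one, and then every request can be answered.

Replace each request by $(a,1,Y(X(a)))$, keep the table records, and sort again. There are exactly two records with each first coordinate, so every node receives the answers for its own arguments.

Each offset simulates at most $\lceil v/b\rceil$ nodes. The entire history of a node consists of $O(v)$ integers of magnitude $\mathrm{poly}(v)$. Its local computation is a switch on this history and the offset. One routing round delivers the messages of a step and forwards the histories to the next block. The size is $O(v\lceil v/b\rceil)=O(n/b+\sqrt n)$. ∎

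**Lemma A.4 (Delayed scan).** Suppose there is a product protocol of size $m$ with $c$ rounds, and each block $\beta$ holds an object $B_\beta$ in its layout. Let $B_\beta=I$ for $\beta\le1$, and put $D=c\lceil\log_2N\rceil$. Using $O(\log N)$ layers and $O(m)$ additional dimensions, block $\beta$ obtains $B_1\cdots B_{\beta-D}$, where an empty product is $I$.

*Proof.* We maintain that after stage $\ell$, block $\beta$ holds
$$P^\ell_\beta=B_{\beta-c\ell-2^\ell+1}\cdots B_{\beta-c\ell}.$$
This is true for $\ell=0$. Note that $P_\beta^\ell=I$ for all $\beta\le1$.

In the next stage, each token copies from its own offset in block $\max(1,\beta-2^\ell)$. Block $\beta$ then holds the pair $(P^\ell_{\beta-2^\ell},P^\ell_\beta)$, and we run the protocol.

Tokens with $\beta\le1$ have no preceding block to read. They replace the result of each read by what a preceding block running the protocol on $(I,I)$ would have supplied. This value depends only on the offset, so a switch on $(\mathbb 1[\beta\ge2],j)$ makes the replacement.

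After $c$ rounds, block $\beta$ holds the product of the pair that started in block $\max(1,\beta-c)$. This product is
$$P^\ell_{\beta-c-2^\ell}\,P^\ell_{\beta-c}=P^{\ell+1}_\beta.$$
At stage $\lceil\log_2N\rceil$, the first index in the product is at most $1$, because $\beta\le N$. ∎

### A.2 Proofs of Main Theorems

#### A.2.1 Proof of Theorem 3.1

(a) Component $i$ consists of counter states $1,\dots,k$, starting at $1$, and cells $1,\dots,\ell$. The four letters act as follows.

* `next` advances the counter cyclically and fixes the cells.
* `write` fixes every state. In component $i$, it also sends counter state $i$ to cell $1$.
* `shift` fixes the counter and moves each cell to the following one. Cell $\ell$ has no successor.
* $\#$ sends every state to all start states.

Read $\#$ followed by $\ell$ phases. A phase consists of `shift` and then $k$ repetitions of an optional `write` followed by `next`. Each optional letter determines whether one particular cell is active at the end. Thus all $2^{k\ell}$ patterns of active cells occur on inputs of length at most $1+\ell(2k+1)\le3T$.

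A tracking Transformer gives $k\ell$ affine functions $\phi_x$ on $\mathbb R^d$ that realize every pattern of positive and nonpositive values. If $d<k\ell$, some nontrivial combination $\sum_x c_x\phi_x$ equals a constant $\mu$. Changing the overall sign if necessary, either $\mu<0$, or $\mu=0$ and some $c_x>0$. In both cases the pattern "$\phi_x>0$ exactly when $c_x>0$" is impossible. Hence $d\ge k\ell\ge T/2$.

(b) Exchanging ordinary letters does not change the positional encodings. Distinguishable ordinary letters must therefore have different token embeddings, and there are at most $2^{(2p+2)d}$ embeddings. ∎

#### A.2.2 Proof of Theorem 3.2

We must represent and track a Bi-NFA in $O(\log N)$ layers with embedding size $O(T+bs+S/b^{0.843})$, or $O(T+bs)$ when $b>r$.

*Proof sketch.* As in He et al. (2024), there are two modules. The first runs every component from its start state on the current segment. The second determines which components were actually entered. Both apply Lemma A.4 to blocks of length $b$.

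*Proof.* Set all positional tables and biases to zero and apply Lemma A.2(a). We identify sets of states with Boolean row vectors.

**The state transitions.** Add a flag state $f_i$ to each component, and put $Q_i^+=Q_i\cup\{f_i\}$. Define Boolean matrices $\Delta_a$ and $\Delta'_a$ on these $T+k\le2T$ states.

* For an ordinary letter $a$, both matrices follow $\delta$ on $Q$ and fix the flags.
* $\Delta_\#$ sends $x\in Q$ to both $q_i^*$ and $f_i$ for each $q_i^*\in\delta(x,\#)$. Flags have no successors.
* $\Delta'_\#$ sends $f_i$ to $\{q_i^*,f_i\}$. States of $Q$ have no successors.

We add a blank letter that acts as the identity. For a word $u$, let $\Delta(u)$ and $\Delta'(u)$ be the corresponding products. Every $\Delta'(u)$ is block diagonal, so we regard it as a tuple of matrices of orders $|Q_i|+1$.

Let $\sigma_0$ consist of $q_0$ and the flag of its component. Let $\rho_0$ consist of all start states and all flags. For the input $w_1w_2\cdots$, put
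$$\sigma_t=\sigma_0\Delta(w_1\cdots w_t),\qquad \rho_t=\rho_0\Delta'(w_1\cdots w_t),\qquad J_t=\{i:f_i\in\sigma_t\}.$$
No $\Delta_a$ leads from a flag into $Q$, so $R_t=\sigma_t\cap Q$. We claim that
$$\sigma_t=\bigcup_{i\in J_t}(\rho_t\cap Q_i^+).\tag{2}$$
The set $\rho_t$ always contains all flags, so it equals $\rho_0$ after each separator. At time $0$ and after each separator, both sides of (2) are therefore $\bigcup_{i\in J_t}\{q_i^*,f_i\}$. An ordinary letter preserves $J_t$ and acts on both sides by the same block-diagonal matrix. This proves (2).

**Token embeddings.** Encode each letter by $s$ digits in base $T$. The blank has the zero code, which `<SOS>` also carries. Let $w_t$ be blank for $t\le0$. The *window* at position $t$ is $w_{t-b+1}\cdots w_t$, and it occupies $bs$ coordinates.

A token that knows its last $2^\ell$ letters learns the preceding $2^\ell$ by copying from position $\max(0,t-2^\ell)$. It keeps at most $b$ letters. After $\lceil\log_2\min(b,N)\rceil$ copies, every token holds its window.

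Let $u_\beta$ be the window at position $\max(0,\beta b)$. It is the word of block $\beta$ when $\beta\ge1$, and is blank otherwise.

**Module I.** This module computes $\rho_t$ at every position $t$, in three steps.

1. *Load.* A token in block $\beta$ copies $u_{\beta-1}$. A switch on this word and the offset writes the token's entries of $B_\beta=\Delta'(u_{\beta-1})$. In particular, $B_1=I$.

2. *Scan and read.* Apply Lemma A.4. By a switch on its offset, each token computes, for every state $y$, the OR of the entries $(x,y)$ that it owns with $x\in\rho_0$. A union over all of block $\beta-1$ then gives each token of block $\beta$ the vector
$$\rho_0B_1\cdots B_{\beta-1-D}=\rho_\tau,\qquad \tau=\max\{0,(\beta-D-2)b\}.$$
Tokens with $\beta\le1$ use the constant $\rho_0$.

3. *Catch up.* For $e=D+1,D,\dots,1$, the token copies $u_{\beta-e}$ and multiplies its vector by $\Delta'(u_{\beta-e})$. For a fixed word, each new bit is an OR of old bits, so this multiplication is a switch on the word. The token now holds $\rho_{\max\{0,(\beta-1)b\}}$. A switch on its offset $j$ and its own window applies the last $j$ letters and gives $\rho_t$.

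**Module II.** Let $t_\beta=\max\{0,(\beta-2)b\}$. Define the $k\times k$ Boolean matrix $C_\beta$ by
$$(C_\beta)_{ii'}=1\iff f_{i'}\in(\rho_{t_\beta}\cap Q_i^+)\,\Delta(u_{\beta-1}).$$
Then $C_1=I$. Multiplying (2) at time $t_\beta$ by $\Delta(u_{\beta-1})$ and reading the flags gives
$$J_{(\beta-1)b}=J_{(\beta-2)b}\,C_\beta\qquad(\beta\ge2).$$

A token in block $\beta$ copies $\rho_{t_\beta}$ and $u_{\beta-1}$. For a fixed word, each entry of $C_\beta$ is an OR of bits of $\rho_{t_\beta}$. A switch on the word and the offset therefore writes the token's entries of $C_\beta$.

Step 2, applied to the matrices $C_\beta$ and the vector $J_0$, gives the token $J_\tau$. It copies $\rho_\tau$ and forms $\sigma_\tau$ by (2), computing each AND as $(x+y-1)_+$. Step 3, with $\Delta$ in place of $\Delta'$, gives $\sigma_t$.

The final embedding thus contains the indicator of $R_t$, so the Transformer tracks the automaton. The sum of the bits of the accepting states decides acceptance.

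**Resources.** The windows, the two scans and the two catch-up steps each take $O(\log N)$ layers. Positions take $O(b)$ coordinates, windows $O(bs)$, and state vectors $O(T)$.

All matrices in the scans have order at most $r+1$. If $b>r$, Lemma A.3(a) needs $O(T)$ dimensions. For general $b$, Lemma A.3(b) needs $O(b+k+S/b^{0.843})$ dimensions, since $k^2+\sum_i(|Q_i|+1)^2\le4S$.

A switch on a word and an offset has at most $b(|\Sigma|+1)^b$ cases. The position lookup has width $O(N)$, and every other MLP has width $\mathrm{poly}(T)$.

Finally, $b=r+1$ gives embedding size $O(T+rs)$. The choice $b=\lceil(S/s)^{0.543}\rceil$ gives $O(T+S^{0.543}s^{0.457})$, because $s\le S$ and $0.543\cdot0.843>0.457$. Both choices satisfy $b\le S$. ∎

#### A.2.3 Proof of Theorem 3.3

We must reach embedding size $O(\sqrt{Ts})$ for a deterministic automaton. Add a rejecting sink if needed, and store each state as one integer. Take $b=\lceil\sqrt{T/s}\rceil$ and compute positions and windows as above.

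A switch on $u_{\beta-1}$ and the offset loads the transition map $B_\beta$ of $u_{\beta-1}$ in the layout of Lemma A.3(c). Apply Lemma A.4. The image of $q_0$ lies in a fixed coordinate at a fixed offset. Copying it from block $\beta-1$ gives the state at time $\tau$, and tokens with $\beta\le1$ use $q_0$. The token catches up as in Module I, with switches on the state, the word and the offset. A final lookup decides acceptance.

The depth is $O(\log N)$, and the embedding size is $O(bs+T/b+\sqrt T)$. There are at most $(T+1)^T$ distinct letter actions, so $s=O(T)$ and this size is $O(\sqrt{Ts})$. Each switch has at most $T^{O(bs+\sqrt T)}$ cases, which gives the stated MLP width. ∎

#### A.2.4 Proof of Corollary 3.4

Theorem 3.2 always gives embedding size $O(S)$. Since $p=O(\log T)$, Theorem 3.1(b) gives $d\ge S^{1-o(1)}$ when $\log|\Sigma|=S^{1-o(1)}$.

Otherwise, for some $0<\varepsilon<1$, we have $s=O(S^{1-\varepsilon})$ along a subsequence. On that subsequence, Theorem 3.2 and $T\le S^{3/4}$ give embedding size $O(S^{3/4}+S^{1-0.457\varepsilon})$, which is not $S^{1-o(1)}$. ∎
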